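# Sharp Limits for the Uniform Recovery of Variance Trajectories from Principal Component Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trajectories of a functional variance process are reconstructed by estimating principal component scores from log squared errors and summing an eigenfunction expansion. We determine the worst-case accuracy of this approach, measured by the root mean square of the supremum norm. We work in the ideal setting where the log squared errors at $m$ equispaced points and the law of the process are known, under noise conditions that cover normal measurement errors. For trajectories with two bounded derivatives, the best truncated expansion has the exact rate $(\log m/m)^{3/8}$. No rule that transforms each score separately, linear or not, improves on this rate. The best linear predictor has the exact rate $m^{-3/10}$. If the scores are independent, the best truncation has the exact rate $(\log m/m)^{5/13}$. All three are slower than the rate $(\log m/m)^{2/5}$ obtained by smoothing one curve on its own. For every Hölder exponent below $1/2$, there is a process for which the risk of all scorewise rules stays bounded away from zero.

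KEY WORDS: Best Linear Prediction, Discrepancy, Functional Data, Karhunen–Loève Expansion, Lower Bound, Supremum Norm.

## 1. INTRODUCTION

Local features of a variance trajectory, such as a short burst of seismic activity, can be read off an estimate only if that estimate is uniformly accurate. Müller, Stadtmüller and Yao (2006), henceforth MSY, model the log squared errors of a noisy curve as a smooth random function $V$ plus white noise. They estimate $V$ by a truncated principal component expansion, and their Theorem 3 asserts uniform consistency. Their trajectories are bounded, so the process is not Gaussian, and its uncorrelated scores may be strongly dependent. We ask how far this theorem can be sharpened.

Later theory has mainly concerned other targets or other norms. Berger and Holzmann (2024) and Holzmann and Wilk (2026) obtain optimal uniform rates for covariance kernels and eigenfunctions. Yan and Yao (2026) develop minimax theory for principal subspaces. For variance processes, Chou and Chiou (2026) replace the uniform analysis by an $L^2$ analysis and derive rates for the scores. One might expect sufficiently accurate eigenfunctions to yield the classical uniform rate of Stone (1982) for the trajectories.

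We show that even the true eigenfunctions and the true errors do not suffice. Our main result is a lower bound for every reconstruction that processes the estimated scores one at a time. For trajectories with two bounded derivatives and normal measurement errors, the worst-case uniform risk of such rules is at least of order $(\log m/m)^{3/8}$. The ideal version of the MSY estimator attains this bound, including the logarithm.

The closest earlier results concern expansions without noise. Itô and Nisio (1968) give uniform convergence for continuous processes with independent scores, and Steinwart (2019) studies general Karhunen–Loève expansions in norms stronger than $L^2$. Temlyakov (1998) shows that keeping the $M$ largest Fourier coefficients of a smooth function can lose a factor $\sqrt M$ in the supremum norm. For a random translate of that function, this operation is principal component truncation, so the first lower bound in Theorem 1 below is essentially his.

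That loss can be removed by reweighting the Fourier coefficients. We construct eigenfunctions for which neither reweighting nor any nonlinear transformation of individual scores removes it. Cai (2008) proves a different limitation of coordinatewise rules, concerning adaptation to unknown smoothness. Here the entire law is known.

The reconstruction rules are defined in Section 2, and the construction is outlined in Section 3. Section 4 states the results and Section 5 discusses their scope. The details of the construction are in Appendix A.1, assumptions and notation in Appendix A.2, and proofs in Appendix A.3.

## 2. RECONSTRUCTING TRAJECTORIES FROM SCORES

One curve in the MSY model is observed as $X_j=S(t_j)+R_j$, where $S$ is a smooth signal and

$$Z_j=\log R_j^2=V(t_j)+W_j,\qquad t_j=j/m,\quad j=1,\dots,m. \tag{1}$$

The $W_j$ are i.i.d. and independent of $V$, with mean zero and variance $\sigma_W^2\in(0,\infty)$. We regard the $Z_j$ as observed.

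Let $\mathcal P_\beta$ be the set of laws under which $V$ lies almost surely in the unit ball of the Hölder space $C^\beta[0,1]$. Write

$$V=\mu_V+\sum_k\zeta_k\psi_k,\qquad V^{(M)}=\mu_V+\sum_{k\le M}\zeta_k\psi_k,$$

where the $\psi_k$ are orthonormal eigenfunctions for the positive eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of the covariance operator. Let $\mathcal P_\beta^{\rm ind}$ be the subclass with independent scores $\zeta_k$, as in example (10) of MSY. The risk of a reconstruction $\hat V$ is

$$\mathcal R(\hat V)=\{E\|\hat V-V\|_\infty^2\}^{1/2}.$$

The ideal versions of estimates (23) and (13) of MSY are

$$\hat\zeta_k=\frac1m\sum_{j=1}^m\{Z_j-\mu_V(t_j)\}\psi_k(t_j),\qquad \hat V_M=\mu_V+\sum_{k\le M}\hat\zeta_k\psi_k .$$

A *scorewise rule* is any estimator

$$\hat V=\mu_V+\sum_k g_k(\hat\zeta_k)\psi_k, \tag{2}$$

where the $g_k$ are measurable and the sum is finite or converges in $L^2[0,1]$. The $g_k$ may depend on $m$ and on the laws of $V$ and $W$. By conditioning, our lower bounds also allow them to depend on any number of other, independent curves. Examples are truncation, thresholding, the shrinkage method of Yao et al. (2003), and the choice $g_k(\hat\zeta_k)=E(\zeta_k\mid\hat\zeta_k)$.

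We also consider the best linear predictor $\hat V_L(t)$, the affine function of $Z_1,\dots,Z_m$ with smallest mean squared error for $V(t)$. It is the ideal, untruncated version of the predictor of Yao, Müller and Wang (2005).

## 3. A LEAST FAVORABLE VARIANCE PROCESS

The process is essentially a sum of independent random translates of trigonometric polynomials, which occupy separate frequency bands. The lower bound rests on three properties.

1. A band has $N$ coefficients of size about $\tau$, arranged so that its polynomial has height $O(\tau\sqrt N)$. If a rule reproduces the positive and the negative coefficients to different extents, it creates a spike of height of order $\tau N$.

2. Each eigenfunction mixes negative coefficients from one frequency level with positive coefficients from the next. Their contributions to the score are exchangeable, so no function of that score can treat them differently. An accurate rule must therefore reproduce, on average, one level after another, including levels buried in noise.

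3. Making all coefficients in one band positive turns its polynomial into a spike but changes the law of no single score. A scorewise rule must then reproduce this spike too. If the spike is statistically undetectable, the rule also produces spikes when none is present.

For smoothness $\beta$ one can take $\tau\asymp N^{-\beta-1/2}$. A spike at a random location is undetectable when $mN\tau^2$ is a small multiple of $\log N$. Its height $N\tau$ then gives the rate in Theorem 2.

## 4. ASYMPTOTIC RESULTS

Put

$$\gamma=\beta-\frac12,\qquad \gamma'=\frac{\beta(2\beta+1)}{2\beta+2},$$

so that $\gamma<\gamma'<\beta$. Condition (A1) requires an exponential moment of $W_j$, and (A2) requires a regular density. Both are stated in Appendix A.2 and hold for normal measurement errors. Statements involving $m$ hold for all sufficiently large $m$.

All laws used for lower bounds have simple positive eigenvalues. The upper bounds hold for any choice of eigenbasis.

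A preliminary result gives the truncation error.

**Theorem 1.** *For $\beta>1/2$ and $M\ge1$,*

$$\sup_{\mathcal P_\beta}\mathcal R(V^{(M)})\asymp M^{-\gamma},\qquad \sup_{\mathcal P_\beta^{\rm ind}}\mathcal R(V^{(M)})\asymp M^{-\gamma'}.$$

The main result shows that no scorewise rule recovers the lost half derivative. In part (a), the rule is chosen after the law.

**Theorem 2.** *(a) If $\beta>1/2$ and (A2) holds, then*

$$\sup_{\mathcal P_\beta}\ \inf_{\hat V\ {\rm scorewise}}\mathcal R(\hat V)\ge c\Big(\frac{\log m}{m}\Big)^{\gamma/(2\gamma+1)}.$$

*(b) If $\beta\ge3/2$ and (A1) holds, then*

$$\sup_{\mathcal P_\beta}\ \inf_M\mathcal R(\hat V_M)\le C\Big(\frac{\log m}{m}\Big)^{\gamma/(2\gamma+1)}.$$

*(c) If $\beta\ge3/2$ and (A1) and (A2) hold, then*

$$\sup_{\mathcal P_\beta^{\rm ind}}\ \inf_M\mathcal R(\hat V_M)\asymp\Big(\frac{\log m}{m}\Big)^{\gamma'/(2\gamma'+1)}.$$

The least favorable law in (a) depends on $m$. A single law comes arbitrarily close to the same exponent. It also satisfies the eigenvalue spacing and score moment conditions customary since Hall and Horowitz (2007).

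**Theorem 3.** *Assume (A2), and let $0<\beta<\alpha$ with $\alpha\ne1/2$. There is a law in $\mathcal P_\beta$, not depending on $m$, with*

$$\rho_k\asymp k^{-2\alpha-1},\quad \rho_k-\rho_{k+1}\ge c\rho_k/k,\quad |\zeta_k|\le C\rho_k^{1/2},\quad \|\psi_k^{(l)}\|_\infty\le C_lk^l\ \ (l\ge0), \tag{3}$$

*under which every scorewise rule satisfies*

$$\mathcal R(\hat V)\ge\begin{cases}c\,(\log m/m)^{(2\alpha-1)/(4\alpha)},&\alpha>1/2,\\ c,&\alpha<1/2.\end{cases}$$

The best linear predictor is optimal among linear rules at each point. In the worst case its uniform risk is nevertheless larger than that of truncation. Clipping it to a band around an ordinary smoother removes the defect.

**Theorem 4.** *For $\beta>1/2$,*

$$\sup_{\mathcal P_\beta}\mathcal R(\hat V_L)\asymp m^{-\gamma/(2\beta+1)}.$$

*If also (A1) holds, a clipped version $\hat V_C$ satisfies, for all laws in $\mathcal P_\beta$ and all $t$,*

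$$\mathcal R(\hat V_C)\le C\Big(\frac{\log m}{m}\Big)^{\beta/(2\beta+1)},\qquad E\{\hat V_C(t)-V(t)\}^2\le E\{\hat V_L(t)-V(t)\}^2+\frac4{m^2}.$$

## 5. DISCUSSION AND CONCLUSIONS

For $\beta=2$ and normal measurement errors, the results are as follows.

| Reconstruction | Worst-case uniform risk |
|---|---|
| Best linear predictor | $\asymp m^{-3/10}$ |
| Best scorewise rule, or best truncation | $\asymp(\log m/m)^{3/8}$ |
| Best truncation, independent scores | $\asymp(\log m/m)^{5/13}$ |
| Clipped predictor | $O\{(\log m/m)^{2/5}\}$ |

The corresponding examples have bounded, twice continuously differentiable trajectories, as MSY require. On $\mathcal P_2$, Theorem 1 shows that their condition (A7) holds automatically. It also shows that the last term of their error bound (36) has worst-case order $M^{-3/2}$ in root mean square.

The loss depends on the norm. The bounds in the proof of Theorem 2(b) show that truncation attains the usual rate $m^{-2/5}$ in $L^2$.

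Our results concern the true eigenfunctions and errors. We do not claim the same rates when these are estimated, or when $M$ is chosen from the curve being reconstructed. For $1/2<\beta<3/2$, Theorem 2 gives only the lower bound.

## APPENDIX

### A.1 Construction of the processes

We need a rearrangement lemma, proved in A.3.

**Lemma 1.** *Any $N$ real numbers can be ordered as $x_1,\dots,x_N$ so that, for an absolute constant $C$,*

$$\sup_t\Big|\sum_{\omega=1}^N x_\omega\exp(2\pi i\omega t)\Big|\le C\sqrt N\max_\omega|x_\omega|+\Big|\sum_\omega x_\omega\Big|.$$

**The chain process.** Fix $\alpha>0$ with $\alpha\neq1/2$, an amplitude $A>0$, and a depth $B\in\{1,2,\dots,\infty\}$. Constants do not depend on $A$ or $B$. Let $(u,v)=(3,1)$ if $\alpha>1/2$, and $(u,v)=(1,3)$ otherwise. Set

$$q=3^{1/|\alpha-1/2|},\qquad n_b=\lceil q^b\rceil,\qquad \tau_b=\frac{A(v/u)^b}{n_b}\asymp An_b^{-\alpha-1/2}.$$

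Then $vn_{b-1}\tau_{b-1}=un_b\tau_b$ and $3/2\le\tau_{b-1}/\tau_b\le C$. For $\alpha<1/2$, the lower bound uses $q>9$.

*Step 1: cells and groups.* Each *level* $b=0,\dots,B+1$ has three *cells*, numbered modulo 3. Each *block* $b=0,\dots,B$ has $3n_b$ *groups*. Group $i\in\{1,\dots,3n_b\}$ of block $b$ has amplitude $\tau_b\{1+i/(12n_b)\}$ and four members:

- one with sign $-1$ in each of the cells $i,\dots,i+u-1$ of level $b$;
- one with sign $+1$ in each of the cells $i,\dots,i+v-1$ of level $b+1$.

If $B<\infty$, the signs in each cell of level $B+1$ are instead taken to alternate in order of amplitude.

A cell $Q$ of level $b$ has $N_Q\asymp n_b$ members, and their signed amplitudes sum to $O(\tau_b)$. For $1\le b\le B$, the positive part is $\frac98vn_{b-1}\tau_{b-1}+O(\tau_b)$ and the negative part is $\frac98un_b\tau_b+O(\tau_b)$, so the leading terms cancel. At the two end levels the claim is immediate.

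*Step 2: frequencies.* Going through the cells in order of level, reserve the next $3N_Q$ positive integers for $Q$. Assign the middle $N_Q$ of them to its members as frequencies, in the order given by Lemma 1. Frequencies at level $b$ are at most $Cn_b$. With $s_\omega$ and $a_\omega$ the sign and amplitude at frequency $\omega$,

$$f_Q(t)=2\sum_{\omega\in Q}s_\omega a_\omega\cos(2\pi\omega t)\quad\text{satisfies}\quad\|f_Q\|_\infty\le C\tau_b\sqrt{n_b}.$$

Each frequency carries two basis functions $e$, namely $\sqrt2\cos(2\pi\omega t)$ and $\sqrt2\sin(2\pi\omega t)$. They inherit its cell, its sign $s_e$ and its amplitude $a_e$.

*Step 3: eigenfunctions.* The four cosines of a group form a *quartet*, and so do its four sines. The members $e_1,\dots,e_4$ of a quartet lie in four different cells. For each row $d$ of a fixed $4\times4$ Hadamard matrix, put

$$\psi=\tfrac12\sum_{s=1}^4d_se_s.$$

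Give the eight functions $\psi$ of a group in block $b$ the weights $\delta_\psi=\tau_b\{l/(200n_b)\}^{1/2}$, $l=1,\dots,8$.

*Step 4: randomization.* Take $U_Q$ uniform on $[0,1]$, $\eta_Q$ Bernoulli$(1/2)$, and symmetric signs $\varepsilon_\psi$, all independent. Define

$$V=\sum_Q\eta_Qf_Q(\cdot-U_Q)+\sum_\psi\delta_\psi\varepsilon_\psi\psi=\sum_ea_e\xi_ee+\sum_\psi\delta_\psi\varepsilon_\psi\psi, \tag{4}$$

where $\xi_e=s_e\eta_Qe(U_Q)$ for $e\in Q$. The $\xi_e$ are uncorrelated and share one symmetric law with variance $1/2$. Within a quartet they are independent.

*Spectrum.* It follows that $\mu_V=0$ and that the $\psi$ are the eigenfunctions. Their eigenvalues are $a^2/2+\delta_\psi^2$, where $a$ is the group amplitude.

Consecutive values of $a^2/2$ in block $b$ differ by at least $\tau_b^2/(12n_b)$. Hence the eigenvalues of that block are at least $\tau_b^2/(200n_b)$ apart. They lie in $[0.5\tau_b^2,\,0.83\tau_b^2]$, so the blocks appear in their natural order, and $k\asymp n_b$ in block $b$. For $B=\infty$ and fixed $A$ this gives (3), using Bernstein's inequality for the derivatives.

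*Smoothness.* The terms of (4) from the cells of level $b$ and the $\varepsilon_\psi$ of block $b$ form a trigonometric polynomial. Its degree is at most $Cn_b$ and its height is at most $C\tau_b\sqrt{n_b}\le CAn_b^{-\alpha}$. Therefore

$$\|V\|_{C^\beta}\le CA\sum_{b\le B+1}n_b^{\beta-\alpha}. \tag{5}$$

*Cell projections.* Let $\Pi_Q$ be the orthogonal projection onto the basis functions of a cell $Q$ of level $b$. For $f$ in the closed span of the eigenfunctions,

$$\|\Pi_Qf\|_\infty\le3\|f\|_\infty,\qquad\text{and}\qquad \|\Pi_QV\|_\infty\le C\tau_b\sqrt{n_b}. \tag{6}$$

To see this, write $N=N_Q$. The multiplier $N^{-1}1_{\{1,\dots,2N\}}*1_{\{0,\dots,N-1\}}$ is supported in $\{1,\dots,3N\}$ and equals one on the middle third. Its kernel has $L^1$ norm at most $\sqrt2$ by the Cauchy–Schwarz inequality. Shifting it to the integers reserved for $Q$ and adding its reflection proves the first bound. The second follows because only $f_Q$ and the $\varepsilon_\psi$ of blocks $b-1$ and $b$ contribute to $\Pi_QV$.

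*The chain process of size $N$.* For $\beta>1/2$, fix $\alpha\in(1/2,\beta)$. Given $N\ge1$, choose $B$ with $N\le n_{B-1}\le n_B\le CN$, and put $A=c_1n_B^{\alpha-\beta}$. By (5), the law belongs to $\mathcal P_\beta$ for all sufficiently small $c_1$, and

$$\tau_B\asymp c_1N^{-\beta-1/2},\qquad n_B\tau_B\asymp c_1N^{-\gamma}. \tag{7}$$

**The bump process of size $N$.** Let $\phi\neq0$ be infinitely differentiable with support in $(0,1)$, and let $J=\lceil C_0N^{(2\beta+1)/(2\beta+2)}\rceil$.

On $[0,1/2]$, place $N$ disjoint translates of $N^{-\beta}\phi(2Nt)$, multiplied by symmetric random signs. On $[1/2,1]$, place $J$ disjoint translates of $J^{-\beta}\phi(2Jt)$, multiplied by variables that equal $\pm1$ with probability $1/(2J)$ each and are zero otherwise. All multipliers are independent. Finally, scale the bumps by distinct constants in $[c_2,2c_2]$.

For small $c_2$, the sum has a law in $\mathcal P_\beta^{\rm ind}$. Its eigenfunctions are the normalized bumps. The eigenvalues are of order $N^{-2\beta-1}$ on the left half and $J^{-2\beta-2}$ on the right half. For large $C_0$, the left bumps are the first $N$ eigenfunctions. Some right bump is present with probability at least $1/2$, so

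$$\mathcal R(\hat V)\ge cJ^{-\beta}\ge cN^{-\gamma'}\quad\text{whenever }\hat V\in{\rm span}(\psi_1,\dots,\psi_N). \tag{8}$$

### A.2 Assumptions and Notations

The conditions on the white noise are:

(A1) $E\exp(a|W_1|)<\infty$ for some $a>0$.

(A2) $W_1$ has a positive density $p$, and $\chi(x,y)=\int p(w-x)p(w-y)/p(w)\,dw$ is finite and three times continuously differentiable near the origin.

Both hold if $W_1$ is normal, where $\chi=\exp(xy/\sigma_W^2)$. For normal measurement errors, $W_1$ is the centered logarithm of a chi-squared variable with one degree of freedom. Both conditions then hold too, with $\chi=\{1-(\exp x-1)(\exp y-1)\}^{-1/2}$.

Since $\chi(x,0)=\chi(0,y)=1$, (A2) gives a constant $I$ such that, near the origin,

$$\chi(x,y)\le\exp\{Ixy+C|xy|(|x|+|y|)\}. \tag{9}$$

Constants $c,C>0$ depend only on $\alpha$, $\beta$ and the law of $W_1$. Write $W=(W_1,\dots,W_m)$. With $r=\lceil\beta\rceil-1$, the Hölder norm is

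$$\|f\|_{C^\beta}=\max_{l\le r}\|f^{(l)}\|_\infty+\sup_{s\ne t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{|s-t|^{\beta-r}}.$$

In the upper bounds, except for the clipping step, we subtract the mean. Thus $\mu_V=0$ and $\|V\|_{C^\beta}\le2$.

Let $K_N$ be the $L^2$ projection onto piecewise polynomials of degree $r$ on $N$ equal intervals. It has rank $(r+1)N$, and $K_Nf\to f$ uniformly for continuous $f$. Moreover,

$$\|K_Nf\|_\infty\le C\sqrt N\|K_Nf\|_2,\qquad\|f-K_Nf\|_\infty\le CN^{-\beta}\|f\|_{C^\beta}. \tag{10}$$

Comparing principal components with $K_N$ and using their $L^2$ optimality gives

$$\sum_{k>M}\rho_k\le CM^{-2\beta},\qquad\rho_k\le Ck^{-2\beta-1}. \tag{11}$$

### A.3 Proofs

*Proof of Lemma 1.* We use the following theorem of Spencer (1985). For $k\le D$, any $k$ vectors in $[-1,1]^D$ can be signed so that their sum has maximum norm at most $C\{k\log(2D/k)\}^{1/2}$. This is at most $C(kD)^{1/4}$.

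Assume $\max|x_\omega|=1$. By Bernstein's inequality, it suffices to bound the polynomial at $8N$ equispaced points. Let $y_\omega\in[-1,1]^{16N}$ list the real and imaginary parts of $\exp(2\pi i\omega t)$ at these points.

Given a set $F$ of $k\ge2$ frequencies, pair them, leaving at most one over. Apply Spencer's theorem to the half differences of the pairs. This splits $F$ into sets $F_1,F_2$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ such that

$$\Delta_F=\sum_{F_1}y_\omega-\frac{|F_1|}{k}\sum_Fy_\omega\quad\text{satisfies}\quad\|\Delta_F\|_\infty\le C(kN)^{1/4}.$$

Start with all frequencies and all the given numbers. Allocate the $|F_1|$ smallest numbers to $F_1$ and the others to $F_2$, and continue recursively.

At each stage, give every frequency the mean of the numbers allocated to its set. The initial weighted sum of the $y_\omega$ has norm at most $|\sum x_\omega|$. A split changes this sum by $(\bar x_{F_1}-\bar x_{F_2})\Delta_F$.

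At depth $l$, every set that is split has at most $2^{1-l}N$ elements. The differences $|\bar x_{F_1}-\bar x_{F_2}|$ at that depth add up to at most 2, because the ranges of the allocated numbers overlap only at endpoints. The total change is therefore at most $C\sqrt N\sum_l2^{-l/4}$. ∎

**Lemma 2.** *Let $\beta>1/2$. For each $t$, let $\tilde V(t)$ be the orthogonal projection of $V(t)$ onto one fixed finite-dimensional space of square integrable random variables. Then, for every $N\ge1$,*

$$\mathcal R(\tilde V)\le C\sqrt N\{E\|\tilde V-V\|_2^2\}^{1/2}+CN^{-\gamma}.$$

*Proof.* The process $Y=V-\tilde V$ is continuous. The variable $(Y-K_NY)(t)$ is an orthogonal projection of $(V-K_NV)(t)$, so $E\|Y-K_NY\|_2^2\le CN^{-2\beta}$ for every $N$. Apply the first bound in (10) to each term of

$$Y=K_NY+\sum_{l\ge0}K_{2^{l+1}N}(Y-K_{2^lN}Y).$$

The series contributes at most $C\sum_l(2^lN)^{1/2-\beta}\le CN^{-\gamma}$. ∎

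The next lemma is a version of the second moment method for mixtures; see Ingster and Suslina (2003).

**Lemma 3.** *Under (A2) there is $\kappa>0$ with the following property. Let $N\ge3$, and let $h\in\mathbb R^m$ be a centered random vector, independent of $W$, with*

$$\sum_jh_j^2\le\kappa\log N,\qquad\max_j|h_j|\le\frac\kappa{\log N},\qquad\|{\rm cov}(h)\|_{\rm op}\le\frac{\kappa\log N}N.$$

*Then $EH(W+h)\le C\{EH(W)^2\}^{1/2}$ for every measurable $H\ge0$.*

*Proof.* Let $L$ be the likelihood ratio of $W+h$ with respect to $W$. Let $h'$ be an independent copy of $h$, and put $Y=I\sum_jh_jh_j'$. By (9),

$$EL^2=E\prod_j\chi(h_j,h_j')\le C\,E\exp Y.$$

Choose $\kappa$ small enough that (9) applies and $|I|\kappa\le1/2$. Then $EY=0$, $|Y|\le\frac12\log N$ and $EY^2\le(\log N)^2/N$. Hence $E\exp Y\le1+\sqrt N\,EY^2\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

For the chain process, call block $b\le B$ *resolved* if all frequencies at levels up to $b+1$ are below $m/2$. The basis functions at those levels are then orthonormal for the inner product $m^{-1}\sum_jf(t_j)g(t_j)$ as well. For a scorewise rule with finite risk $\mathcal R=\mathcal R(\hat V)$, define

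$$\lambda_e=E[\xi_e\langle\hat V,e\rangle].$$

With $V$ in place of $\hat V$, this expectation is $a_e/2$.

**Lemma 4.** *If block $b$ is resolved, then $\lambda_e$ is constant on each quartet of blocks $0,\dots,b$. For $l\le b$, let $T_l$ be the sum of these constants over the quartets of block $l$. Let $T_l^0\ge3n_l\tau_l$ be the corresponding sum of $a_e/2$. Then*

$$|T_l-T_l^0|\le\begin{cases}5\mathcal R,&\alpha>1/2,\\14\cdot3^l\,\mathcal R,&\alpha<1/2.\end{cases} \tag{12}$$

*If $\alpha>1/2$ and $g_k(x)=w_kx$ with $w_k\le1/2$ throughout block $b$, then $\mathcal R\ge0.3\,n_b\tau_b$. These statements hold for every $b\le B$ if exact scores are used in (2).*

*Proof.* Consider a quartet with amplitude $a$. Its four scores have the form

$$\hat\zeta_d=\frac a2\sum_{s=1}^4d_s\xi_{e_s}+\Xi_d. \tag{13}$$

The vector $(\Xi_d)$ depends only on $W$, the $\varepsilon_\psi$, and cells above level $b+1$. It is therefore independent of $(\xi_{e_1},\dots,\xi_{e_4})$. Exact scores have the same form.

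The four variables $d_s\xi_{e_s}$ are i.i.d., so $E[d_s\xi_{e_s}g_d(\hat\zeta_d)]$ does not depend on $s$. Neither does

$$\lambda_{e_s}=\frac12\sum_dE[d_s\xi_{e_s}g_d(\hat\zeta_d)]. \tag{14}$$

Put $D_l=T_l-T_l^0$ and $D_{-1}=0$. For a cell $Q$ of level $l$,

$$E[\eta_Q\,\{\Pi_Q(\hat V-V)\}(U_Q)]=\sum_{e\in Q}s_e(\lambda_e-a_e/2).$$

By (6), the left side is at most $3\mathcal R$ in absolute value. At level $l$, each quartet of block $l-1$ has $v$ positive members and each quartet of block $l$ has $u$ negative members. Summing over the three cells gives

$$|vD_{l-1}-uD_l|\le9\mathcal R.$$

Iteration yields (12).

For a linear rule, (14) equals $a/2$ times the mean of the four weights. Under the stated condition, $T_b\le T_b^0/2$, and (12) gives $5\mathcal R\ge1.5\,n_b\tau_b$. ∎

**Lemma 5.** *Assume (A2) and $\alpha>1/2$. There are constants $b_0$ and $\kappa_1>0$ with the following property. If block $b\ge b_0$ is resolved and*

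$$mn_b\tau_b^2\le\kappa_1\log n_b,\qquad n_b\tau_b\le\kappa_1/\log n_b, \tag{15}$$

*then every scorewise rule has $\mathcal R\ge cn_b\tau_b$.*

*Proof.* We may assume $\mathcal R<\infty$. By (12), the sum of $\lambda_e$ over level $b$ is

$$T_{b-1}+3T_b\ge9n_b\tau_b-20\mathcal R.$$

Hence some cell $Q$ of that level satisfies

$$\sum_{e\in Q}\lambda_e\ge3n_b\tau_b-7\mathcal R. \tag{16}$$

Let $E^*$ denote expectation when all signs $s_e$, $e\in Q$, are changed to $+1$ in (4). The estimator remains the same function of the data. This change replaces $\xi_e$ by $\xi_e^*=\eta_Qe(U_Q)$, which has the same law.

A quartet has at most one member in $Q$. By (13), the joint law of $\xi_e^*$ and the scores of its quartet in the new model equals that of $\xi_e$ and those scores in the old one. With $H=\|\Pi_Q\hat V\|_\infty$, it follows that

$$\sum_{e\in Q}\lambda_e=E^*[\eta_Q\,(\Pi_Q\hat V)(U_Q)]\le\tfrac12E^*(H\mid\eta_Q=1). \tag{17}$$

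Given $\eta_Q=1$, the new data are distributed as the old data given $\eta_Q=0$, plus the independent centered vector

$$h_j=\sum_{e\in Q}a_ee(U_Q)e(t_j).$$

This vector satisfies $\sum_jh_j^2\le Cmn_b\tau_b^2$, $\max_j|h_j|\le Cn_b\tau_b$ and $\|{\rm cov}(h)\|_{\rm op}\le Cm\tau_b^2$. By (15), Lemma 3 applies with $N=n_b$, conditionally on the other cells and the $\varepsilon_\psi$. Together with (6), it gives

$$E^*(H\mid\eta_Q=1)\le C\{E(H^2\mid\eta_Q=0)\}^{1/2}\le C(2EH^2)^{1/2}\le C(\mathcal R+\tau_b\sqrt{n_b}).$$

Combining this with (16) and (17) yields $n_b\tau_b\le C\mathcal R+C\tau_b\sqrt{n_b}$. For $b\ge b_0$, the last term is at most $n_b\tau_b/2$. ∎

*Proof of Theorem 1.* The variable $V^{(M)}(t)$ is the projection of $V(t)$ onto the span of $\zeta_1,\dots,\zeta_M$. Lemma 2 with $N=M$, together with (11), gives the first upper bound. For the chain process of size $M$, truncation gives weight zero to all of block $B$. Lemma 4 and (7) give the matching lower bound.

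For independent scores, $V^{(M)}=E(V\mid\zeta_1,\dots,\zeta_M)$. Thus $Y=V-V^{(M)}$ satisfies $\|Y\|_{C^\beta}\le4$. Its covariance operator has norm $\rho_{M+1}$, so $E\|K_JY\|_2^2\le CJ\rho_{M+1}$ for every $J$. By (10),

$$\mathcal R(V^{(M)})\le C(J\rho_{M+1}^{1/2}+J^{-\beta}).$$

Choosing $J\asymp N^{(2\beta+1)/(2\beta+2)}$ shows that

$$\rho_{M+1}\le CN^{-2\beta-1}\quad\text{implies}\quad\mathcal R(V^{(M)})\le CN^{-\gamma'}. \tag{18}$$

Take $N=M$ and use (11). The matching lower bound is (8). ∎

*Proof of Theorem 2.* (a) Use the chain process of size $N\asymp(m/\log m)^{1/(2\beta)}$. Since $N=o(m)$, block $B$ is resolved. By (7), $mn_B\tau_B^2\le Cc_1^2\log m$, while $n_B\tau_B$ decays polynomially in $m$. Thus (15) holds for small $c_1$. Lemma 5 gives $\mathcal R\ge cN^{-\gamma}$, which is the assertion because $2\gamma+1=2\beta$.

(b) For an integer $N\le m^{1/3}$, let $M$ count the eigenvalues that are at least $N^{-2\beta-1}$. By (11),

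$$\sum_{k>M}\rho_k\le N\cdot N^{-2\beta-1}+\sum_{k>N}\rho_k\le CN^{-2\beta}.$$

Lemma 2 therefore gives $\mathcal R(V^{(M)})\le CN^{-\gamma}$.

Any $f=\sum_{k\le M}f_k\psi_k$ equals $E(\Theta V)$, where $\Theta=\sum_{k\le M}f_k\zeta_k/\rho_k$. Since $E\Theta^2\le N^{2\beta+1}\|f\|_2^2$, we have $\|f\|_{C^\beta}\le CN^{\beta+1/2}\|f\|_2$. Use (10) and the interpolation inequality $\|f'\|_\infty\le C(N\|f\|_\infty+N^{1-\beta}\|f\|_{C^\beta})$ to obtain

$$\|f\|_\infty\le CN^{1/2}\|f\|_2,\qquad\|f'\|_\infty\le CN^{3/2}\|f\|_2.$$

Apply these bounds to the symmetric kernel $P(t,s)=\sum_{k\le M}\psi_k(t)\psi_k(s)$. Since $\|P(t,\cdot)\|_2^2=P(t,t)$, we find

$$\|P(t,\cdot)\|_2^2\le CN,\qquad|P|\le CN,\qquad|\partial_sP|+|\partial_tP|\le CN^2.$$

Now $\hat V_M(t)=m^{-1}\sum_jP(t,t_j)\{V(t_j)+W_j\}$. Its signal part is a Riemann sum for $V^{(M)}(t)$, with error at most $CN^2/m$. The noise weights $w_j=P(t,t_j)/m$ satisfy

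$$\max_j|w_j|\le CN/m,\qquad \sum_jw_j^2\le C(N+N^3/m)/m\le CN/m.$$

Apply Bernstein's exponential inequality at the $m$ design points, and use the bound on $\partial_tP$ between them. Since $N^2/m\le(N/m)^{1/2}$, this yields

$$\mathcal R(\hat V_M)\le\mathcal R(V^{(M)})+C(N\log m/m)^{1/2}. \tag{19}$$

Take $N\asymp(m/\log m)^{1/(2\gamma+1)}$, which is admissible because $\gamma\ge1$.

(c) Let $N\asymp(m/\log m)^{1/(2\gamma'+1)}$. The upper bound follows from (18) and (19).

For the lower bound, use the bump process of size $N$. If $M\le N$, apply (8). If $M>N$, Jensen's inequality conditionally on $W$ and the disjointness of the supports give

$$\mathcal R(\hat V_M)\ge c\sqrt N\{EH(W)^2\}^{1/2},\qquad H(w)=\max_{k\le N}\Big|\frac1m\sum_jw_j\psi_k(t_j)\Big|.$$

Let $h_j=\pm\delta\psi_k(t_j)$, with one symmetric random sign, $k$ uniform on $\{1,\dots,N\}$, and $\delta^2=\kappa\log N/(2m)$. Uniformly in $k\le N$, we have $m^{-1}\sum_j\psi_k(t_j)^2\to1$. Also $\max_j|h_j|\le C\delta\sqrt N$ decays polynomially. Hence Lemma 3 applies, and $EH(W+h)\ge\delta/2$. Consequently $\mathcal R(\hat V_M)\ge c\delta\sqrt N\asymp N^{-\gamma'}$. ∎

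*Proof of Theorem 3.* Take $B=\infty$ and a small fixed $A$. The law belongs to $\mathcal P_\beta$ by (5), and (3) was verified in A.1.

If $\alpha>1/2$, choose $b$ with $n_b\asymp(m/\log m)^{1/(2\alpha)}$. This block is resolved, and (15) holds for small $A$. Lemma 5 gives the claim.

If $\alpha<1/2$, let $b$ be the last resolved block. Then $n_b\asymp m$ and $m\tau_b^2\to0$. We may assume $\mathcal R\le A/14$. Since $n_b\tau_b=3^bA$, (12) gives $T_b\ge2n_b\tau_b$.

Fix a member $e$ of a quartet in block $b$, and let $Q$ be its cell. Write $\langle\hat V,e\rangle=F(Z)$ and $\mathbf e=(e(t_j))_j$. Let $Z^0$ be the data with the term $\eta_Qf_Q(\cdot-U_Q)$ removed. It is independent of $\xi_e$, and by (13),

$$F(Z)=F(Z^0+a_e\xi_e\mathbf e).$$

Moreover $EF(Z^0)^2\le2EF(Z)^2$, because $Z^0$ has the law of $Z$ given $\eta_Q=0$.

For $|x|\le\sqrt2$, (9) bounds the chi-squared divergence of $W+a_ex\mathbf e$ from $W$ by $Cm\tau_b^2$. As $E\xi_e=0$, the Cauchy–Schwarz inequality gives

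$$\lambda_e\le C\sqrt m\,\tau_b\{E\langle\hat V,e\rangle^2\}^{1/2}.$$

Sum over one member of each of the $6n_b$ quartets and use Bessel's inequality:

$$2n_b\tau_b\le T_b\le C\sqrt{mn_b}\,\tau_b(\mathcal R+\tau_b\sqrt{n_b}).$$

Since $n_b\asymp m$ and $\tau_b\sqrt{n_b}\to0$, it follows that $\mathcal R\ge c$. ∎

*Proof of Theorem 4.* Let $\tilde V_N$ be the least squares fit to the data of a polynomial of degree $r$ on each of $N$ equal intervals, where $N=o(m)$. Its weights reproduce polynomials and are bounded by $CN/m$, and at most $Cm/N$ of them are nonzero at any point. Given $V$, its bias is therefore at most $CN^{-\beta}$ and its variance at most $CN/m$.

Take $N\asymp m^{1/(2\beta+1)}$. Pointwise optimality of $\hat V_L$ gives $E\|\hat V_L-V\|_2^2\le CN^{-2\beta}$. Since $\hat V_L(t)$ is the projection of $V(t)$ onto the span of the $Z_j$, Lemma 2 gives $\mathcal R(\hat V_L)\le CN^{-\gamma}$.

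For the chain process of this size, all eigenfunctions are orthonormal on the design. Thus

$$\hat V_L=\sum_k\frac{\rho_k}{\rho_k+\sigma_W^2/m}\,\hat\zeta_k\psi_k.$$

For small $c_1$, (7) makes all weights in block $B$ at most $1/2$. Lemma 4 gives $\mathcal R(\hat V_L)\ge cN^{-\gamma}$.

Finally, return to the uncentered process, for which $|V|\le1$. Take $N\asymp(m/\log m)^{1/(2\beta+1)}$ and $\Delta_m=C_1N^{-\beta}$. The noise part of $\tilde V_N$ is piecewise polynomial, so its supremum is controlled by its values at $(r+1)N$ points. For large $C_1$, (A1) and Bernstein's exponential inequality show that $\|\tilde V_N-V\|_\infty\le\Delta_m$ with probability at least $1-m^{-2}$.

Define $\hat V_C(t)$ by clipping $\hat V_L(t)$ first to $[\tilde V_N(t)-\Delta_m,\tilde V_N(t)+\Delta_m]$ and then to $[-1,1]$. On the event above, both intervals contain $V(t)$. The error is then at most $\min\{2\Delta_m,|\hat V_L(t)-V(t)|\}$. Off that event it is at most 2. Both assertions follow. ∎
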